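# A sharp limit on bootstrapping for off-policy learning with linear function approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted importance sampling (WIS) stays within the range of its samples whatever the importance-sampling ratios are. We determine when a guarantee of this kind survives function approximation and bootstrapping. Consider $m\ge2$ linear features that span the constant function and take $N$ distinct values, and let $\beta=\gamma(1-\lambda)/(1-\gamma\lambda)$ be the weight that a $\lambda$-return puts on bootstrapping. On complete episodes, WIS-LSTD($\lambda$) is bounded uniformly over all ratios if and only if $\beta$ is below a critical value determined by the features. Our main theorem is that, for *every* such feature map, the critical value is at most $(m-1)/(N-1)$. Equality occurs for every $m$. Above the critical value there is a task on which the expected update of off-policy TD($\lambda$) diverges with those features. Bounding the ratios offers little protection when traces are long. If the expected update diverges on no task with ratios at most a given $\bar\rho>1$, where states may share features, then the approximator is a lookup table with at most $4m/\beta$ entries, up to an error that is polynomial in $m/\beta$ and exponentially small in the trace horizon.

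## 1 Weighted importance sampling and the deadly triad

Given outputs $Y_k$ and importance-sampling ratios $\rho_k$, the WIS estimate is $\sum_k\rho_kY_k/\sum_k\rho_k$. It is an average of the outputs, so no choice of ratios can make it large. Mahmood, van Hasselt and Sutton (2014) carried WIS over to linear function approximation by placing the ratios on the squared errors. This gave a supervised method, WIS-LS, and a bootstrapping method, WIS-LSTD($\lambda$). They proved that WIS-LS is consistent and reduces to WIS for tabular features. They did not determine whether either method inherits the protection against large ratios that motivated it.

For WIS-LSTD($\lambda$) this is a question about the *deadly triad* of function approximation, bootstrapping and off-policy data (Sutton & Barto 2018). Each ingredient comes in degrees. An approximator can have few or many states per parameter, $\lambda$ can be near zero or near one, and the two policies can be close or far apart. One might hope that well-designed features could generalize broadly and still tolerate a small, fixed amount of bootstrapping on every task.

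We show that they cannot. For any linear approximator that includes a bias, boundedness for all data requires

$$
\underbrace{\frac{\gamma(1-\lambda)}{1-\gamma\lambda}}_{\text{bootstrapping}}\;\times\;\underbrace{\frac{N-1}{m-1}}_{\text{generalization}}\;<\;1, \tag{1}
$$

where $m$ is the number of parameters and $N$ is the number of inputs that the features distinguish.

Earlier results are of three kinds. The classical counterexamples choose the features so as to produce a failure (Baird 1995, Tsitsiklis & Van Roy 1997, Kolter 2011). Spectral criteria decide stability when the task and the data distribution are given (Ghosh & Bellemare 2020, Perdomo et al. 2023, Wu, Greenwald & Parr 2025). Closest to our work are conditions on the approximator. Gordon (1995) showed that max-norm nonexpansions are safe and that expansive fitting rules can diverge. Hutter, Yang-Zhao and Majeed (2019) related uniqueness of projected fixed points to the shape of the extrema of representable functions, and singled out state aggregation as safe. To our knowledge, no earlier result limits the tolerable bootstrapping of all feature maps in terms of how much they generalize.

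## 2 Amplification in linear function approximation

Let $\mathcal X$ be a set of $N$ inputs with distinct feature vectors $\phi(x)$ that span $\mathbb R^m$. States that share a feature vector count as one input. Let $V$ be the space of functions $x\mapsto\theta^\top\phi(x)$. Until Section 6 we assume that $m\ge2$ and that **$V$ contains the constant function**. This holds for tile coding, for polynomial and Fourier bases, and for any approximator with a bias. The case $N=m$ is state aggregation, that is, a lookup table.

For a function or finite list $f$, write

$$
\operatorname{osc}f\doteq\max f-\min f,\qquad \|f\|\doteq\max(\max f,0)-\min(\min f,0).
$$

The second quantity is a norm. It is the length of the smallest interval containing zero and all values of $f$.

Given inputs $x_j$ whose features span $\mathbb R^m$, outputs $Y_j$, and weights $w_j>0$, the *WIS-LS fit* is

$$
\hat v\doteq\arg\min_{v\in V}\sum_jw_j\,(Y_j-v(x_j))^2. \tag{2}
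$$

The weights are importance-sampling ratios, and we allow them to be arbitrary.

A *basis* is a set $B$ of $m$ inputs with linearly independent features. Any values prescribed on $B$ have a unique interpolant in $V$. We define the *amplification* of the features as

$$
\Lambda\doteq\max\{\operatorname{osc}v:\ v\in V\text{ takes only the values 0 and 1 on some basis}\}. \tag{3}
$$

It depends only on $V$, and $1\le\Lambda<\infty$.

## 3 Analysis of the amplification

Theorem 1 shows that $\Lambda$ measures exactly how far WIS-LS can leave the range of its samples. Theorem 2, our main result, bounds $\Lambda$ from below for all features. Theorem 3 shows that the bound is sharp.

**Theorem 1.** *Every WIS-LS fit satisfies $\|\hat v\|\le\Lambda\|Y\|$, and equality holds for some data with $Y\neq0$.*

**Theorem 2.** *For every feature map as in Section 2,*

$$
\Lambda\ \ge\ \frac{N-1}{m-1}.
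$$

*In addition, $\Lambda=1$ if $N=m$, and $\Lambda\ge2$ otherwise.*

**Theorem 3.** *There are feature maps with $\Lambda=(N-1)/(m-1)$ whenever $m=2$, $N=m$, or $N=2m-1$. For all $N\ge m\ge2$ there are feature maps with $\Lambda\le4(N-1)/(m-1)$.*

All proofs are in the Appendix. Theorem 1 follows from the classical fact that a weighted least-squares solution is a convex combination of interpolants (Ben-Tal & Teboulle 1990; see also Stewart 1989). The last sentence of Theorem 2 is elementary.

The inequality in Theorem 2 is harder, because it requires finding a bad basis among features about which nothing is known. The proof draws a random function from the unit ball of $V$ modulo constants, and splits the inputs at one of the $N-1$ gaps between its sorted values. On average these gaps have length at most $1/(N-1)$. A volume argument shows that even the *best* function for the same split has a gap of at most $(m-1)/(N-1)$ on average. A linear program turns such a split into the required basis.

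## 4 When WIS-LSTD($\lambda$) is bounded

Fix $\gamma\in(0,1)$ and $\lambda\in[0,1)$, and define the *bootstrapping weight*

$$
\beta\doteq\sum_{j\ge1}(1-\lambda)\lambda^{j-1}\gamma^j=\frac{\gamma(1-\lambda)}{1-\gamma\lambda}\in(0,1).
$$

The terminal state $\bot$ has zero features and zero discount. A *data set* is a finite list of samples $(x_j,G_j,x_j',w_j)$, with $x_j\in\mathcal X$, $G_j\in\mathbb R$, $x'_j\in\mathcal X\cup\{\bot\}$ and $w_j>0$, in which the $\phi(x_j)$ span $\mathbb R^m$. It defines the linear system $\mathbf A\theta=\boldsymbol b$, where

$$
\mathbf A\doteq\sum_jw_j\,\phi(x_j)\big(\phi(x_j)-\beta\phi(x_j')\big)^\top,\qquad \boldsymbol b\doteq\sum_jw_jG_j\,\phi(x_j). \tag{4}
$$

On complete episodes, unregularized WIS-LSTD($\lambda$) solves exactly such a system. Take an episode that terminates at time $t$. In equation (7) of Mahmood et al. (2014), each pair $k<i\le t$ contributes a sample that starts at $S_k$, ends at $S_i$, and has $G=R_{k+1}+\dots+R_i$. Its weight is

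$$
(1-\gamma\lambda)(\gamma\lambda)^{i-k-1}\rho_k\cdots\rho_{i-1},
$$

with the first factor omitted when $i=t$. Conversely, every data set arises in this way. A sample ending in $\bot$ comes from a one-step episode, and any other sample comes from a two-step episode whose second ratio is zero.

We also consider *fitted iteration*, which repeatedly replaces $v$ by the fit (2) to the outputs $G_j+\beta v(x'_j)$. This is the least-squares form of learning with a target network. Its fixed points are the solutions of (4).

**Theorem 4.** *For features as in Section 2, the following are equivalent.*

- *(a) $\beta\Lambda<1$.*
- *(b) $\mathbf A$ is invertible for every data set.*
- *(c) There is a constant $c$ such that the WIS-LSTD($\lambda$) estimate satisfies $\|\hat v\|\le c\|G\|$ for every data set with invertible $\mathbf A$.*
- *(d) Fitted iteration converges for every data set and every initial estimate.*
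- *(e) Among Markov reward processes on $\mathcal X\cup\{\bot\}$ with discount $\beta$ and value function in $V$, the transition probabilities and expected rewards at the inputs of any basis determine the value function.*

*When these hold, one can take $c=\Lambda/(1-\beta\Lambda)$.*

Below the critical value $1/\Lambda$, WIS-LSTD($\lambda$) therefore has the ratio-free bound that one expects of WIS. By Theorem 2, this requires inequality (1). For $N>m$, that inequality reads

$$
1-\lambda<\frac{1-\gamma}{\gamma}\cdot\frac{m-1}{N-m}.
$$

If the number of inputs grows exponentially with the number of parameters, then $\lambda$ must be exponentially close to one.

The sufficiency of (a) is a contraction argument in the style of Gordon (1995). Necessity uses transitions into the extrema of a representable function, an idea also present in the work of Gordon and of Hutter et al. (2019). Statement (e) refers to no algorithm. Amortila, Jiang and Xie (2020) gave an example in which realizability and feature coverage fail to identify the value function. Theorems 2 and 4 show that this happens for every feature map that violates (1).

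## 5 Divergence of TD($\lambda$) with bounded ratios

So far the data and the ratios were arbitrary. We now show that the same obstruction arises in expectation, under a stationary behavior policy that can be close to the target policy.

A *task* consists of a finite Markov decision process, an assignment of an input to each state, a target policy $\pi$, and a behavior policy $b$ that covers $\pi$ and has a unique stationary distribution $d_b$. Different states may have the same input. The expected update of off-policy TD($\lambda$) is $\theta\leftarrow\theta+\alpha(\bar{\boldsymbol b}-\bar{\mathbf A}\theta)$, where

$$
\bar{\mathbf A}=\sum_sd_b(s)\,\phi(s)\Big(\phi(s)-\sum_{j\ge1}(1-\lambda)\lambda^{j-1}\gamma^j\,\mathbb E_\pi[\phi(S_j)\mid S_0=s]\Big)^{\!\top} \tag{5}
$$

(Bertsekas & Yu 2009, Yu 2010). We say that TD($\lambda$) *diverges* on the task if $\bar{\mathbf A}$ has a negative real eigenvalue. The iterates of the expected update are then unbounded for every $\alpha>0$ and almost every initial $\theta$.

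The tasks constructed below have two actions and zero rewards, so their value functions are exactly representable. They also have $\det\bar{\mathbf A}<0$, so no positive definite preconditioner restores stability. The features are as in Section 2.

**Theorem 5.** *Suppose $\beta\Lambda>1$, as is the case whenever $\beta>(m-1)/(N-1)$. Then TD($\lambda$) diverges on a task with state set $\mathcal X$. Moreover, for every $\bar\rho>1$ there is a $c<1$, depending only on the features, $\beta$ and $\bar\rho$, such that if $\gamma\lambda>c$, then TD($\lambda$) diverges on a task whose ratios are all at most $\bar\rho$. In the latter task, states may share inputs.*

Counting distinct feature vectors ignores how close together they are. To obtain a statement that is robust to this, define

$$
\operatorname{dist}(x,x')\doteq\max\{v(x)-v(x'):\ v\in V,\ \operatorname{osc}v\le1\}\in[0,1].
$$

For binary features, any two inputs are at distance one.

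**Theorem 6.** *Suppose that $k$ inputs have pairwise distances at least $\eta>0$. Let $0<\delta<1/3$ and $\bar\rho>1$, and put*

$$
W\doteq\frac{2k^4m^4}{\delta^4\eta^2},\qquad H\doteq\Big\lceil\frac{\ln W}{\ln\bar\rho}\Big\rceil .
$$

*If*

$$
\beta\,(\gamma\lambda)^{H-1}(1-3\delta)\,\frac{k-1}{m-1}>1, \tag{6}
$$

*then TD($\lambda$) diverges on a task whose ratios are all at most $\bar\rho$. Given any distribution $\mu$ on $\mathcal X$, the task can be chosen so that the stationary distribution of inputs is at least $\mu/W$.*

Condition (6) involves all three members of the triad. The bound on the ratios enters only through $(\gamma\lambda)^{H-1}$. This factor is close to one once the trace horizon $1/(1-\gamma\lambda)$ is large compared with $H$, and $H$ is logarithmic in $k$, $m$ and $1/\eta$. Reading the theorem in the other direction describes the stable approximators.

**Theorem 7.** *Let $0<\lambda<1$ and $\bar\rho>1$, and put $\tau\doteq\ln\bar\rho/\ln(1/(\gamma\lambda))$. Suppose that TD($\lambda$) diverges on no task whose ratios are at most $\bar\rho$. Then $\mathcal X$ has a partition into at most $1+4(m-1)/\beta$ cells such that every $v\in V$ is uniformly within*

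$$
816\,m^4\beta^{-2}\,2^{-\tau/2}\,\operatorname{osc}v
$$

*of a function that is constant on each cell.*

As an example, cover a $64\times64$ grid with eight tilings of $8\times8$-cell tiles, offset diagonally by $0,\dots,7$ cells. Then $N=4096$ and $m\le648$. With $\gamma=0.99$, Theorem 5 gives a divergent task for every $\lambda\le0.998$. With $\gamma=0.999$ and $\lambda=0.9997$, Theorem 6 with $\delta=0.01$ gives a divergent task in which no ratio exceeds 2.

## 6 Other approximators

Theorem 5 extends locally to nonlinear approximators, including smooth neural networks.

**Theorem 8.** *Let $v_\theta$ be twice continuously differentiable in $\theta\in\mathbb R^m$, with one parameter an additive bias. Suppose that $N\ge2$ states have distinct gradients at $\theta_0$, and that $\beta>(m-1)/(N-1)$. Then there is a task on these states whose true value function is $v_{\theta_0}$, and for which $\theta_0$ is a linearly unstable fixed point of the expected semi-gradient TD($\lambda$) update.*

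The bias can be dropped at a small cost. For arbitrary features spanning $\mathbb R^m$, let $L$ be the number of distinct lines through the origin that contain a nonzero feature vector. Let $\chi$ be the largest value of $\sum_i|a_i|$ over all expansions $\phi(x)=\sum_{i\in B}a_i\phi(i)$ of an input in a basis.

**Theorem 9.** *For arbitrary linear features on a finite set of inputs:*

- *(i) $L\le m\chi$.*
- *(ii) If $\beta>2m/L$, then fitted iteration is unbounded for some data set and initial estimate.*
- *(iii) If $L>6(m/\beta)\log_2(2/\beta)$, then the WIS-LSTD($\lambda$) matrix is singular for some data set.*

Part (i) has a consequence outside reinforcement learning. The circuit imbalance $\kappa$ of a matrix is the largest single $|a_i|$ in such expansions of its columns, so $\chi\le m\kappa$. Hence a real matrix of rank $m$ has at most $m^2\kappa$ pairwise nonparallel nonzero columns. The best bound known to us is $O(m^4\kappa)$ (Dadush et al. 2025). For an integer matrix of full row rank whose maximal minors are at most $\Delta$ in absolute value, Cramer's rule gives $\kappa\le\Delta$, and the bound becomes $m^2\Delta$. This may be compared with the bounds $O(m^2\Delta^2)$ of Lee et al. (2023) and $O(m^4\Delta)$ of Averkov and Schymura (2022), which also count parallel columns.

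## 7 Conclusion

We have shown that, for linear features with a bias, the boundedness of WIS extends to WIS-LSTD($\lambda$) exactly when $\beta\Lambda<1$. No design of the features can raise this threshold above $(m-1)/(N-1)$. Beyond the threshold, the expected TD($\lambda$) update diverges on some task, and for long traces the task can be nearly on-policy.

These are worst-case results over tasks, and they do not say that a particular task will be unstable. We have not shown that unpreconditioned TD($\lambda$) converges below the threshold, and the exponents in $W$ are not optimized. Our divergence results do not apply to methods that alter the update or the weighting of states, such as gradient-TD and emphatic methods (Sutton, Mahmood & White 2016). They show that a general stability guarantee needs some such alteration, because the choice of features can supply it only by giving up nearly all generalization or nearly all bootstrapping.

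## Appendix

### A.1 Proof of Theorem 1

For a set $I$ of $m$ samples, let $\Phi_I$ be their feature matrix and let $c_I=\det(\Phi_I)^2\prod_{j\in I}w_j$. When $c_I>0$, let $v_I$ interpolate their outputs. Apply Cramer's rule to the normal equations of (2), and expand both determinants by the Cauchy–Binet formula. This gives

$$
\hat v=\sum_Ic_Iv_I\Big/\sum_Ic_I .
$$

It therefore suffices to bound the norm of an interpolant.

Let the outputs lie in $[-a,b]$, where $a,b\ge0$ and $a+b=\|Y\|$. By convexity we may assume that each interpolated value is $-a$ or $b$. If only one value occurs, the interpolant is constant and has norm at most $a+b$. If both occur, the interpolant is $-a+(a+b)v$ for some $v$ as in (3). Zero lies between its extremes, so its norm equals its oscillation, which is at most $(a+b)\Lambda$.

Equality holds when the data consist of a basis and labels that attain (3). ∎

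### A.2 A lemma on separable splits

Let $\mathcal X_0\subseteq\mathcal X$ contain a basis, and let $T\subseteq\mathcal X_0$ have $k\ge2$ elements. The oscillation over $\mathcal X_0$, written $\operatorname{osc}_0$, is a norm on the $(m-1)$-dimensional space of functions in $V$ modulo constants. Let $K$ be its unit ball. For a nonempty proper subset $C$ of $T$, put

$$
\operatorname{gap}_C(u)\doteq\min_{C}u-\max_{T\setminus C}u,\qquad M_C\doteq\max_{u\in K}\operatorname{gap}_C(u).
$$

Thus $\operatorname{gap}_C(v)\le M_C\operatorname{osc}_0v$ for all $v\in V$.

**Lemma A.**

*(i) Some $C$ satisfies $0<M_C\le(m-1)/(k-1)$.*

*(ii) If the elements of $T$ have pairwise distances at least $\eta>0$, and $0<\delta<1$, then some $C$ satisfies*

$$
\frac{2\delta\eta}{km}<M_C\le\frac{m-1}{(1-\delta)(k-1)}.
$$

*Proof.* Let $u$ be uniform on $K$. We first recall a standard fact about a continuous concave function $g$ on $K$ whose maximum $M>0$ is attained at $z$. For $0<s<M$, concavity gives

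$$
\tfrac sM\,z+\big(1-\tfrac sM\big)\{g>0\}\subseteq\{g>s\}.
$$

Comparing volumes, and then integrating over $s$, we obtain

$$
\Pr(g>s)\ge\big(1-\tfrac sM\big)^{m-1}\Pr(g>0),\qquad \mathbb E[g_+]\ge\tfrac Mm\Pr(g>0). \tag{7}
$$

Let $p_C=\Pr(\operatorname{gap}_C(u)>0)$. The feature vectors are distinct, so $u$ almost surely takes $k$ distinct values on $T$. Exactly $k-1$ sets $C$ then have positive gap, one for each pair of consecutive values, and their gaps sum to at most $\operatorname{osc}_0u$. Also, $\Pr(\operatorname{osc}_0u\le t)=t^{m-1}$ for $t\in[0,1]$, so $\mathbb E[\operatorname{osc}_0u]=(m-1)/m$.

Each $\operatorname{gap}_C$ is concave. Summing the second inequality of (7) over $C$ gives

$$
\sum_Cp_C=k-1,\qquad\sum_Cp_CM_C\le m\,\mathbb E[\operatorname{osc}_0u]=m-1. \tag{8}
$$

Since $p_C>0$ implies $M_C>0$, this proves (i).

For (ii), let $s=2\delta\eta/(km)$. For distinct $x,x'\in T$, the linear function $u(x)-u(x')$ has maximum at least $\eta$ on $K$, because $\operatorname{osc}_0\le\operatorname{osc}$. The first inequality of (7) and the symmetry of $K$ give

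$$
\Pr\big(|u(x)-u(x')|\le s\big)\le(m-1)s/\eta .
$$

Each $C$ with $M_C\le s$ and $\operatorname{gap}_C(u)>0$ yields a pair of consecutive values within $s$ of each other, and different sets yield different pairs. Hence

$$
\sum_{C:\,M_C\le s}p_C\le\binom k2\frac{(m-1)s}{\eta}\le\delta(k-1).
$$

The sets with $M_C>s$ therefore have $\sum p_C\ge(1-\delta)(k-1)$. By (8), one of them satisfies the stated upper bound. ∎

### A.3 Proof of Theorem 2

Apply Lemma A(i) with $T=\mathcal X_0=\mathcal X$, and consider the polyhedron

$$
\{v\in V:\ v\ge1\text{ on }C,\ \ v\le0\text{ on }\mathcal X\setminus C\}.
$$

It is nonempty, because $M_C>0$ and $V$ contains the constants. It contains no line, so it has a vertex $v$. At a vertex, $m$ linearly independent constraints are tight, which means that $v$ takes only the values 0 and 1 on a basis. Since $1\le\operatorname{gap}_C(v)\le M_C\operatorname{osc}v$,

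$$
\Lambda\ge\operatorname{osc}v\ge\frac1{M_C}\ge\frac{N-1}{m-1}.
$$

If $N=m$, then the only basis is $\mathcal X$, and $\Lambda=1$.

If $N>m$, take a minimal linear dependence $\sum_ic_i\phi(i)=0$. The constant function gives $\sum_ic_i=0$. The feature vectors are distinct, so the dependence has at least three terms. Let $x$ have the smallest $|c_x|$, and scale so that $c_x=1$. The positive and negative coefficients have the same total magnitude $p$. One of the two groups has at least two members, so $p\ge2$.

Extend the inputs of the dependence other than $x$ to a basis. Give label 1 to those with $c_i<0$ and label 0 to the rest. The interpolant has $v(x)=p$. It is not identically one, so some label is zero, and $\operatorname{osc}v\ge2$. ∎

### A.4 Proof of Theorem 3

By Theorem 2, only upper bounds on $\Lambda$ are needed, and the case $N=m$ is done.

For $m=2$, use affine functions on $\{1,\dots,N\}$. An interpolant of labels in $\{0,1\}$ has slope at most one in magnitude, so $\Lambda\le N-1$.

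For $N=2m-1$, use affine functions on $\{0,\pm e_1,\dots,\pm e_{m-1}\}$. A basis contains a nonzero point of every axis, together with either the origin or a second nonzero point of one axis. Thus $v(0)\in\{0,\frac12,1\}$ for every $v$ as in (3). Since $v(e_i)+v(-e_i)=2v(0)$, all values of $v$ are within one of $v(0)$. Hence $\Lambda\le2$.

In general, let $j=\lfloor m/2\rfloor$. If $m$ is odd, give one input its own indicator feature. Divide the remaining inputs into $j$ groups with sizes between $2$ and $n=\lceil N/j\rceil$. Place each group on consecutive integers, with its own slope and intercept. A basis contains two inputs from each group, so every $v$ as in (3) has values in $[2-n,\,n-1]$. Therefore

$$
\Lambda\le2n-3\le\frac{2(N-1)}{j}\le\frac{4(N-1)}{m-1}.\qquad∎
$$

### A.5 Proof of Theorem 4

Assume (a). The linear part $\mathcal T$ of fitted iteration maps $f$ to the fit of the outputs $\beta f(x_j')$, where $f(\bot)=0$. These outputs have norm at most $\beta\|f\|$. By Theorem 1, $\|\mathcal Tf\|\le\beta\Lambda\|f\|$, which proves (d).

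In parameter coordinates,

$$
\mathbf A=\Big(\sum_jw_j\phi(x_j)\phi(x_j)^\top\Big)(\mathbf I-\mathcal T),
$$

which proves (b). The fixed point satisfies $\|\hat v\|\le\Lambda\|G\|+\beta\Lambda\|\hat v\|$, which proves (c) with the stated constant.

For (e), suppose that two processes agree on a basis. The difference $f\in V$ of their value functions satisfies $f=\beta Pf$ on that basis, where $P$ is substochastic. Thus $\|f\|\le\beta\Lambda\|f\|$, and $f=0$.

Now assume $\beta\Lambda\ge1$, so that $\Lambda>1$. Let $v$ and $B$ attain (3), and let $x^+$ and $x^-$ maximize and minimize $v$. For $x\in B$, put $\sigma(x)=x^+$ if $v(x)=1$, and $\sigma(x)=x^-$ otherwise. Then $v(\sigma(x))=v(x^-)+\Lambda v(x)$ on $B$. The nonzero function $f=v+v(x^-)/(\Lambda-1)\in V$ therefore satisfies

$$
f(\sigma(x))=\Lambda f(x)\qquad(x\in B).
$$

Let $s^*=1/(\beta\Lambda)\le1$. For $0\le s\le s^*$, form the data set with samples

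$$
(x,\,f(x),\,\sigma(x),\,s)\quad\text{and}\quad(x,\,f(x),\,\bot,\,1-s)\qquad(x\in B),
$$

omitting those of weight zero. Fitted iteration maps $cf$ to $(1+s\beta\Lambda c)f$.

At $s=s^*$, the iterates from zero are $f,2f,3f,\dots$, and $\mathcal Tf=f$. So (d) and (b) fail.

The determinant of $\mathbf A$ is a polynomial in $s$ that is nonzero at $s=0$. For all but finitely many $s<s^*$, the estimate is therefore unique and equals $f/(1-s\beta\Lambda)$. This is unbounded as $s\uparrow s^*$, so (c) fails.

Finally, let each $x\in B$ move to $\sigma(x)$ with probability $s^*$ and terminate otherwise, and let all other inputs terminate. The reward functions $0$ and $f-\beta Pf$ agree on $B$, but their value functions are $0$ and $f$. So (e) fails. ∎

### A.6 A lemma on constructing tasks

**Lemma B.** *Let $d$ be a distribution on $\mathcal X$ whose support contains a basis. Let $y:\mathcal X\to\{0,1\}$, and let $v$ be the least-squares fit of $y$ with weights $d$. Suppose that $y(x^+)=1$, $y(x^-)=0$, and $d(x^\pm)\ge\bar\rho^{-H}$, where $\bar\rho>1$ and $H\ge1$ is an integer. If*

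$$
\beta(\gamma\lambda)^{H-1}\big(v(x^+)-v(x^-)\big)>1,
$$

*then there is a task with ratios at most $\bar\rho$, stationary input distribution $d$, and $\det\bar{\mathbf A}<0$. If $H=1$, its state set can be taken to be $\mathcal X$.*

*Proof.* Let $\sigma(x)=x^+$ if $y(x)=1$, and $\sigma(x)=x^-$ otherwise. Let $P$ be the transition matrix of $\sigma$. Since $\sigma$ fixes $x^\pm$, we have $P^2=P$. Put

$$
r=1/\bar\rho,\qquad \nu=\frac{d-r^HdP}{1-r^H}.
$$

The distribution $dP$ is supported on $\{x^+,x^-\}$, so $\nu$ is a distribution. Also $\nu P=dP$.

The states are the pairs $(x,h)$ with $0\le h\le H$. The input of $(x,h)$ is $x$ if $h<H$, and $\sigma(x)$ if $h=H$. There are two actions:

- *advance* leads to $(x,\min(h+1,H))$;
- *restart* leads to $(x',0)$, with $x'\sim\nu$.

The target policy always advances, and the behavior policy advances with probability $r$. The ratios are thus $\bar\rho$ and $0$. The unique stationary distribution gives mass $\nu(x)(1-r)r^h$ to $(x,h)$ for $h<H$, and mass $\nu(x)r^H$ to $(x,H)$. The input distribution is $(1-r^H)\nu+r^H\nu P=d$.

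From a state $(x,h)$ with $h<H$, the inner sum in (5) is

$$
\beta\big[(1-a_h)\phi(x)+a_h\phi(\sigma(x))\big],\qquad a_h=(\gamma\lambda)^{H-h-1}.
$$

Let $a\in[(\gamma\lambda)^{H-1},1]$ be the stationary mean of $a_h$ given $h<H$. Put $z=1-\beta+\beta a$ and $\beta'=\beta a/z$. Then $\beta a\le\beta'<1$ and $1-\beta=z(1-\beta')$.

The states below level $H$ contribute

$$
z(1-r^H)\sum_x\nu(x)\,\phi(x)\big(\phi(x)-\beta'\phi(\sigma(x))\big)^\top
$$

to (5). The states at level $H$ contribute

$$
z\,r^H\sum_x(\nu P)(x)\,(1-\beta')\,\phi(x)\phi(x)^\top,
$$

and $\sigma(x)=x$ on the support of $\nu P$. With $\Phi$ the feature matrix and $D=\operatorname{diag}(d)$, the total is

$$
\bar{\mathbf A}=z\,\Phi^\top D(\mathbf I-\beta'P)\Phi .
$$

Let $\Pi$ be the $d$-weighted projection onto $V$. For $f\in V$,

$$
\Pi Pf=f(x^-)+\big(f(x^+)-f(x^-)\big)v .
$$

This map fixes the constants. Modulo constants it has rank one, with eigenvalue $v(x^+)-v(x^-)$. Hence

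$$
\det\bar{\mathbf A}=z^m\det(\Phi^\top D\Phi)\,(1-\beta')\,\Big(1-\beta'\big(v(x^+)-v(x^-)\big)\Big)<0 .
$$

A real matrix with negative determinant has a negative real eigenvalue, so TD($\lambda$) diverges.

If $H=1$, then $z=1$ and $\beta'=\beta$. Identifying $(x,1)$ with $(\sigma(x),0)$ preserves inputs and transitions, and gives a task on $\mathcal X$ with target transition matrix $P$. ∎

### A.7 Proof of Theorem 5

Let $v$ and $B$ attain (3), and let $x^+$ and $x^-$ maximize and minimize $v$. Put $y=\mathbf 1\{v>1/2\}$. Then $y=v$ on $B$, $y(x^+)=1$, and $y(x^-)=0$.

Let $d$ be proportional to 1 on $B$ and to $\varepsilon$ elsewhere. As $\varepsilon\to0$, the $d$-weighted fit $v_\varepsilon$ of $y$ tends to $v$. Fix $\varepsilon>0$ such that $\beta(v_\varepsilon(x^+)-v_\varepsilon(x^-))>1$.

For the first claim, apply Lemma B with $H=1$ and $\bar\rho=1/\min_xd(x)$. For the second, choose $H$ with $\bar\rho^{-H}\le\min_xd(x)$. The hypothesis of Lemma B then holds whenever $\gamma\lambda$ is close enough to one. ∎

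### A.8 Proof of Theorem 6

Condition (6) implies $k>m$. Let $T$ be the set of $k$ separated inputs, and let $B$ be a basis that maximizes $|\det\Phi_B|$. By Cramer's rule, every feature vector has coefficients of magnitude at most one in $B$. Thus $\max_{\mathcal X}|u|\le m\max_B|u|$ for all $u\in V$. Put $\mathcal X_0=T\cup B$, so that $|\mathcal X_0|\le2k$.

Take $C$ from Lemma A(ii), and let $s=2\delta\eta/(km)$. Shifting and scaling a maximizer of $\operatorname{gap}_C$ gives a function $u^*\in V$ with

$$
\min_Cu^*=1,\qquad \max_{T\setminus C}u^*=0,\qquad \operatorname{osc}_0u^*\le1/s .
$$

Hence $|u^*|\le m/s$ on $\mathcal X$.

Let $\mu'$ be the average of $\mu$ and the uniform distribution on $\mathcal X_0$. Let $\varepsilon=(\delta s/m)^2\le1$, and note that $W=8k^2/\varepsilon$. On $V$, define

$$
F(u)=\sum_{x\in C}(1-u(x))_+^2+\sum_{x\in T\setminus C}(u(x))_+^2+\varepsilon\sum_{x\in\mathcal X}\mu'(x)\min\{u(x)^2,(1-u(x))^2\}.
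$$

This function is continuous, and it is coercive because $\mu'$ is positive on $B$. Let $v$ minimize it. Then $F(v)\le F(u^*)\le\delta^2$, so $v\ge1-\delta$ on $C$ and $v\le\delta$ on $T\setminus C$. Consequently,

$$
\operatorname{osc}_0v\ge\frac{1-2\delta}{M_C}\ge(1-3\delta)\frac{k-1}{m-1}. \tag{9}
$$

We next show that $v$ is a weighted least-squares fit. Put $y=\mathbf 1\{v>1/2\}$, which equals 1 on $C$ and 0 on $T\setminus C$. Replacing the minimum in $F$ by $(u(x)-y(x))^2$ gives a differentiable function that is at least $F$ everywhere and equals $F$ at $v$. Its gradient therefore vanishes at $v$:

$$
\sum_xw(x)\,\phi(x)\,(v(x)-y(x))=0,\qquad w=\varepsilon\mu'+\mathbf 1_E,
$$

where $E=\{x\in C:v(x)<1\}\cup\{x\in T\setminus C:v(x)>0\}$. So $v$ is the fit of $y$ with weights $d=w/\sum_xw(x)$.

Since $\sum_xw(x)\le2k$, we have $d\ge\varepsilon\mu/(4k)\ge\mu/W$ everywhere. On $\mathcal X_0$ we have $d\ge\varepsilon/(8k^2)=1/W\ge\bar\rho^{-H}$.

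Let $x^+$ and $x^-$ maximize and minimize $v$ on $\mathcal X_0$. Then $y(x^+)=1$ and $y(x^-)=0$. By (6) and (9), Lemma B applies. ∎

### A.9 Proof of Theorem 7

Let $\eta=816\,m^4\beta^{-2}2^{-\tau/2}$, $\delta=1/6$, and $k=\lfloor4(m-1)/\beta\rfloor+2\le4m/\beta$. Suppose that $k$ inputs had pairwise distances at least $\eta$. In Theorem 6 we would have

$$
W\le\frac{2\cdot6^4\cdot4^4}{816^2}\,2^\tau\le2^\tau .
$$

Then $H-1\le\ln2/\ln(1/(\gamma\lambda))$, so $(\gamma\lambda)^{H-1}\ge1/2$. The left side of (6) would be at least $\beta(k-1)/(4(m-1))>1$, which contradicts the hypothesis.

A maximal $\eta$-separated set of inputs therefore has at most $k-1$ elements. Every input is within distance $\eta$ of one of them. Assign each input $x$ to such an element $c(x)$. Then $|v(x)-v(c(x))|\le\eta\operatorname{osc}v$ for all $v\in V$. ∎

### A.10 Proof of Theorem 8

Write the Jacobian at $\theta_0$ as $J=\Phi M$, where $\Phi$ has full column rank $m'\le m$ and $M$ has full row rank. The rows of $\Phi$ are distinct and its columns span the constants, so $m'\ge2$. Theorem 5, through the case $H=1$ of Lemma B, gives a task on the $N$ states with $P^2=P$ and

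$$
\bar{\mathbf A}=\Phi^\top D(\mathbf I-\beta P)\Phi,\qquad \det\bar{\mathbf A}<0 .
$$

Give this task the rewards $v_{\theta_0}-\gamma Pv_{\theta_0}$. The expected update direction is then

$$
J(\theta)^\top D(\mathbf I-\beta P)(v_{\theta_0}-v_\theta).
$$

It vanishes at $\theta_0$, where its derivative is $-M^\top\bar{\mathbf A}M$. The nonzero eigenvalues of $M^\top\bar{\mathbf A}M$ are those of $MM^\top\bar{\mathbf A}$, which has negative determinant. So the derivative has a positive real eigenvalue. ∎

### A.11 Proof of Theorem 9

(i) Keep one feature vector $\phi_1,\dots,\phi_L$ from each line. This does not increase $\chi$. The case $m=1$ is trivial, so let $m\ge2$. Put

$$
K=\{\theta:\ |\theta^\top\phi_i|\le\chi\text{ for all }i\}.
$$

Let $s_i$ be the $(m-1)$-dimensional volume of $K\cap\phi_i^\perp$, divided by the Euclidean length $|\phi_i|$. By Brunn's theorem, the central section of a symmetric convex body is the largest among its parallel sections. So $\operatorname{vol}K\le2\chi s_i$.

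The $L$ distinct hyperplanes $\phi_i^\perp$ divide $K$ into convex cells. Consider the cell with signs $\epsilon_i\in\{\pm1\}$. The polyhedron $\{\theta:\epsilon_i\theta^\top\phi_i\ge1\text{ for all }i\}$ is nonempty and contains no line, so it has a vertex. The vertex interpolates values $\pm1$ on a basis. It therefore lies in $K$, and so in the cell. Its distance from each $\phi_i^\perp$ is at least $1/|\phi_i|$.

The pyramids from this vertex over the facets of the cell have disjoint interiors. Up to a null set, each section $K\cap\phi_i^\perp$ is covered twice by facets of cells, once from each side. Summing the volumes of the pyramids over all cells gives

$$
\operatorname{vol}K\ge\frac2m\sum_{i=1}^Ls_i\ge\frac{L}{m\chi}\operatorname{vol}K .
$$

(ii) Take an expansion $\phi(x)=\sum_{i\in B}a_i\phi(i)$ and a set $J\subseteq B$. Form the data set with unit weights and zero returns in which the inputs of $J$ lead to $x$ and the other inputs of $B$ terminate. In terms of values on $B$, fitted iteration multiplies by $\beta\mathbf 1_Ja^\top$. This matrix has the eigenvalue $\beta\sum_{i\in J}a_i$.

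Choose an expansion attaining $\chi$, and let $J$ be the sign class of larger total magnitude. The eigenvalue then has magnitude at least $\beta\chi/2\ge\beta L/(2m)>1$.

(iii) Let $p\ge1$ be the largest value of $\sum_i(a_i)_+$ over all expansions. Every independent set extends to a basis, so $p$ also bounds expansions in independent sets.

Choose a linear function that is positive on a set $S$ of at least $L/2$ of the vectors $\phi_i$. Among linear functions on the span of $S$, the polyhedron $\{g:g\ge1\text{ on }S\}$ has a vertex. This vertex $g$ equals one on a basis of that span, so $1\le g\le p$ on $S$. Hence there is a subset $S'\subseteq S$ of size at least $L/(2\log_2(2p))$ on which $g$ varies by at most a factor of two.

For an expansion within $S'$, the inequality $\sum_ia_ig(\phi_i)>0$ shows that the negative coefficients have total magnitude at most $2p$. Thus $\chi\le3p$ for $S'$. Part (i), applied in the span of $S'$, gives

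$$
L\le6mp\log_2(2p).
$$

The hypothesis now forces $\beta p>1$. Use the data set of part (ii) for an expansion attaining $p$, with $J$ the set of its positive coefficients. Give each sample from $J$ the weight $1/(\beta p)$, and put the remaining weight on a terminating sample from the same input. The linear part of fitted iteration then has eigenvalue one, so $\mathbf A$ is singular. ∎
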